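# Asymptotically Optimal Deterministic and Anonymous Admission Control for Separated Bids

Claude

*Autonomous unpublished manuscript*

**Abstract.** An access point of unit capacity wants to admit as many users as possible. The users have private minimum rates, and no payments are allowed. Kang, Jaramillo and Ying gave a deterministic, anonymous and strategy-proof mechanism that admits half of the optimal number $k$, rounded down, with high probability when the bids have a bounded density. We raise this fraction asymptotically to $1-1/e$, which is optimal, within the same class of mechanisms. For each $d\in(0,1]$ we construct a mechanism that is truthful and respects the capacity on all bid vectors. Whenever the bids differ pairwise by at least $d$, it admits at least $L-O(h\sqrt{k\log(k+1)})$ users. Here $h=\log^*(1+1/d)$, and $L\ge(1-1/e)k$ is the value of the best lottery over single-rate allocations for the given bids. A loss of order $\sqrt k$ against $L$ is necessary in the worst case, even with randomization. The dependence on $d$ cannot be removed: once $h$ exceeds a constant multiple of $k$, no deterministic anonymous mechanism guarantees more than one half. The construction uses the local lemma and is not claimed to be computationally efficient.

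## I. Introduction

A public access point cannot use prices to discourage users from overstating their service requirements. It can only decide whom to admit and what rate to assign. Kang, Jaramillo and Ying [1] modelled this as an auction that must be truthful for every utility function consistent with a minimum rate. They sought mechanisms that are deterministic and ignore the identities of the users. Their mechanism $\bar{\mathcal A}^*$ has these properties and admits at least $\lfloor k/2\rfloor$ users with high probability under a bounded density, where $k$ is the optimum. They left open whether this bound can be improved.

Reading rates as payments turns the problem into budget feasible procurement with equal values, introduced by Singer [2]. For small bids, Anari, Goel and Nikzad [3] obtained the ratio $1-1/e$ and proved it optimal. Rubinstein and Zhao [4] went further. Also for small bids, they obtain a $1-o(1)$ fraction of the best uniform mechanism on each instance. Both papers allow unequal values, which we do not consider. For indivisible items both mechanisms are randomized, so neither belongs to the class studied in [1].

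Known derandomizations give up anonymity. For digital goods, symmetric deterministic auctions are not competitive [5]. Aggarwal et al. [6] overcome this by treating bidders differently according to their identities. So do Ben-Zwi, Newman and Wolfovitz [7], who use the Lovász local lemma. In an anonymous truthful mechanism, the offer to a user can depend on neither her identity nor her own bid. We show that the other bids suffice to break the symmetry, even if they are only very slightly separated.

This paper makes three contributions.

i. We give a deterministic, anonymous and feasible mechanism that, on $d$-separated bids, comes within $O(h\sqrt{k\log(k+1)})$ of the lottery benchmark $L$, where $h=\log^*(1+1/d)$ (Theorem 3). Its ratio is at least $1-1/e-o(1)$ when $h=o(\sqrt{k/\log k})$. Under the density assumption of [1], the bound holds with high probability (Theorem 4). For equal values and separated bids, this also gives the guarantee of [4] without randomness and with an explicit additive error.

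ii. We show that this error is optimal up to a factor $O(h\sqrt{\log k})$, even among randomized, non-anonymous mechanisms. The upper bound $1-1/e$ of [3] also persists on separated bids (Theorem 1).

iii. We show that distinct bids are not enough. If the separation is as small as the reciprocal of a tower of height $Ck$, for a suitable constant $C$, then the ratio $1/2$ of [1] is optimal among deterministic anonymous mechanisms (Theorem 2).

Section II fixes the model. Section III studies the benchmark, proves the limitations and introduces a randomized offer rule. Section IV derandomizes that rule and analyzes the resulting mechanism. Section V concludes, and the Appendix contains the proofs.

## II. Model

We use the model of [1] with $n\ge2$ users and capacity $1$. User $i$ has a private requirement $q_i\in[0,1]$ and bids $t_i\in[0,1]$. A mechanism, possibly randomized, admits some users and assigns them rates $x_i$. A rejected user has rate and utility zero. An admitted user has utility $u_i(q_i,x_i)$, which is zero for $x_i<q_i$, and is non-negative and non-decreasing for $x_i\ge q_i$.

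**Definition 1 (Feasibility).** A mechanism is *feasible* if it has the following properties on every bid vector.

i. Capacity constraint (CC): $\sum_i x_i\le1$ in every outcome.

ii. Individual rationality (IR): $x_i\ge t_i$ for every admitted user.

iii. Incentive compatibility (IC): for every utility function as above and all bids of the others, bidding $q_i$ maximizes the expected utility of user $i$.

**Definition 2 (Determinism and anonymity).** A mechanism is *deterministic* if its outcome is a function of the bids. It is *anonymous* if permuting the bids permutes the outcome in the same way.

A *highest winning bid mechanism* [1] offers user $i$ a rate $z(\mathbf t_{-i})$, and admits her at that rate exactly when $t_i\le z(\mathbf t_{-i})$. It satisfies IR. It also satisfies IC, since a bid only decides whether a fixed offer is accepted. If all users face the same symmetric function $z$, the mechanism is deterministic and anonymous.

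We will use one consequence of feasibility. Fix the other bids and let $q\le b$. Applying IR, and IC with the utility $u_i(q,x)=\mathbf 1\{x\ge\max(q,b)\}$, gives
$$
\Pr[i\text{ is admitted with }x_i\ge b\mid t_i=q]\ \ge\ \Pr[i\text{ is admitted}\mid t_i=b].\tag{1}
$$

Write $\sigma_1(\mathbf t)\le\dots\le\sigma_n(\mathbf t)$ for the sorted bids, with $\sigma_0=0$. Let $N_{\mathbf t}(p)$ be the number of bids that are at most $p$. The optimum is
$$
\mathrm{OPT}(\mathbf t)=\max\{j:\sigma_1+\dots+\sigma_j\le1\}\ge1 .
$$
The expected number of users admitted by $\mathcal A$ is $|\mathcal A(\mathbf t)|$.

**Definition 3 (Separation).** A bid vector is *$d$-separated* if $|t_i-t_j|\ge d$ for all $i\ne j$.

Some such condition is needed for a performance guarantee. As observed in [1], equal bids must be treated alike, so a deterministic anonymous mechanism admits nobody when all $n$ users bid $1/(n-1)$.

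Finally, put $\mathrm{tw}(0)=1$ and $\mathrm{tw}(h)=2^{\mathrm{tw}(h-1)}$. Then $\log^*x$ is the least $h$ with $\mathrm{tw}(h)\ge x$. For example, $\log^*x\le5$ for all $x\le2^{65536}$.

## III. Analysis of the Problem

### A. The Lottery Benchmark

Serving the $j$ lowest bidders at a common rate uses capacity $j\sigma_j$. The single price benchmark of [1] is $F(\mathbf t)=\max\{j:j\sigma_j\le1\}$. We compete with its convex relaxation.

**Definition 4 (Lottery benchmark).** $L(\mathbf t)$ is the maximum of $\mathbb E J$ over random variables $J\in\{0,\dots,n\}$ that satisfy $\mathbb E[J\sigma_J(\mathbf t)]\le1$.

Suppose that everyone is offered the same random rate $P$, and that the expected load is at most $1$. Then $J=N_{\mathbf t}(P)$ is admissible, because $\sigma_J\le P$. Thus, for equal values, $L$ is at least the uniform-mechanism benchmark of [4].

**Lemma 1.** *For every vector $\mathbf t$ of $m\ge1$ bids,*
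$$
\max\{F(\mathbf t),\,(1-1/e)\,\mathrm{OPT}(\mathbf t)\}\le L(\mathbf t)<\mathrm{OPT}(\mathbf t)+1 .
$$
*Raising each bid by at most $m^{-2}$ does not increase $L$, and decreases it by at most $1$.*

Appendix A gives the proof. The factor $1-1/e$ comes from the allocation rule of [3].

### B. Limits of Feasible Mechanisms

**Theorem 1 (Limits with randomization).** *There is $c>0$ such that the following holds for all large $n$. For every feasible mechanism $\mathcal A$ for $n$ users, there are $n^{-5}$-separated vectors $\mathbf t$ and $\mathbf t'$ with*

i. *$\mathrm{OPT}(\mathbf t)=n-o(n)$ and $|\mathcal A(\mathbf t)|\le(1-1/e+o(1))\,\mathrm{OPT}(\mathbf t)$;*

ii. *$|\mathcal A(\mathbf t')|\le L(\mathbf t')-c\sqrt n$.*

See Appendix B. Part i is the bound of [3], adapted to separated bids. Part ii uses random bids for which three offers are equally good in expectation. The benchmark profits from their fluctuations, and a truthful mechanism cannot.

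**Theorem 2 (Limit of anonymity).** *For every $m\ge2$ there is $d>0$, with $\log^*(1+1/d)=O(m)$, that has the following property. Every deterministic, anonymous and feasible mechanism for $2m$ users admits at most $m$ users on some $d$-separated vector with $\mathrm{OPT}=2m$.*

See Appendix C. If a mechanism always admitted some high bidder, Ramsey's theorem would produce $m+1$ low bidders who must all receive a high rate.

### C. A Stable Random Offer

We next build a random offer that nearly attains $L$, although it ignores the bid of the user who receives it. It is a version of the exponential mechanism of McSherry and Talwar [8], with the temperature tied to a Lagrange multiplier for the capacity.

Fix $\gamma\ge1$. For $\lambda\ge\lambda_0:=100\gamma^2$, let $\eta_\lambda=\gamma/\sqrt\lambda\le1/10$. For a list $\mathbf y$ of bids, let $\rho_{\mathbf y,\lambda}$ be the probability density on $[0,1/\lambda]$ proportional to
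$$
\exp\big(\eta_\lambda N_{\mathbf y}(p)(1-\lambda p)\big).
$$
Its expected load is $C_{\mathbf y}(\lambda)=\mathbb E[PN_{\mathbf y}(P)]$, where $P\sim\rho_{\mathbf y,\lambda}$. This is continuous in $\lambda$ and tends to $0$ as $\lambda\to\infty$. We may therefore define
$$
\lambda(\mathbf y)=\min\{\lambda\ge\lambda_0:\ C_{\mathbf y}(\lambda)\le1-4\eta_\lambda\},
\qquad \rho_{\mathbf y}=\rho_{\mathbf y,\lambda(\mathbf y)} .
$$

**Lemma 2.** *Let $\mathbf r$ be a vector of $m\ge2$ bids, ties allowed, and suppose $\gamma^2\ge\ln m$. Let $P_i\sim\rho_{\mathbf r_{-i}}$ and $\lambda_-=\min_i\lambda(\mathbf r_{-i})$. Then $P_i\le1/\lambda_-$ for all $i$, and*
$$
\sum_i\mathbb E\big[P_i\mathbf 1\{r_i\le P_i\}\big]\le1-\frac{\gamma}{\sqrt{\lambda_-}},
\qquad
\sum_i\Pr[r_i\le P_i]\ge L(\mathbf r)-23\gamma\sqrt{L(\mathbf r)} .
$$

Appendix D proves this. Different users may face very different multipliers. However, the offers decrease stochastically with $\lambda$, so only the smallest and the largest multiplier need to be examined.

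## IV. The Proposed Mechanism

Fix $d\in(0,1]$ and let $h=\log^*(1+1/d)\ge1$.

### A. Breaking Symmetry with Types

As in [7], we fix the random offers in advance by the local lemma. Suppose we drew one offer for every set of other bids, recorded to precision $d$. The dependency degree would then be proportional to $1/d$, and the loss would grow as $\sqrt{\log(1/d)}$. We avoid this by letting many sets share an offer.

For distinct non-negative integers $a,b$, let $\delta(a,b)$ be the position, counted from $0$, of the most significant bit in which they differ. For $S=\{a_1<\dots<a_\ell\}$ with $\ell\ge2$, define the word
$$
w(S)=\big(\delta(a_1,a_2),\dots,\delta(a_{\ell-1},a_\ell)\big).
$$
Let $S'$ be its set of letters. The *pattern* $\pi(S)$ is obtained by replacing each letter by its rank in $S'$.

**Definition 5 (Type).** The *type* of $S$ is $\tau(S)=|S|$ if $|S|\le1$, and $\tau(S)=(\pi(S),\tau(S'))$ otherwise.

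**Example 1.** For $S=\{0,1,4,5\}$ we have $w(S)=(0,2,0)$, $S'=\{0,2\}$ and $\pi(S)=(1,2,1)$. Deleting $0$ or $1$ gives the pattern $(2,1)$. Deleting $4$ or $5$ gives $(1,2)$.

The map $\delta$ comes from the stepping-up lemma of Ramsey theory [9]. Iterating such a map $\log^*$ many times to break symmetry goes back to Cole and Vishkin [10]. The closest construction we know is that of Pudlák and Rödl [11]. They compress $j$-sets using shift graphs and then color the compressed sets at random. This balances the $j$-subsets of every set that is sufficiently larger than $j$. We need balance within sets that have just one more element, and the next lemma makes this possible.

**Lemma 3.** *Let $h\ge0$, and consider non-empty sets $S=\{a_1<\dots<a_\ell\}\subseteq\{0,\dots,\mathrm{tw}(h)-1\}$ with $\ell\le m$.*

i. *The type $\tau(S\setminus\{a_i\})$ is determined by $\tau(S)$ and $i$.*

ii. *For a fixed $S$, at most $h+1$ indices $i$ give the same type $\tau(S\setminus\{a_i\})$.*

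iii. *For a fixed type $\tau_0$, at most $(2m^2)^h$ types occur among the sets $S$ for which $\tau(S\setminus\{a_i\})=\tau_0$ for some $i$.*

The proof, in Appendix E, rests on the fact that deleting an element of $S$ deletes exactly one letter of $w(S)$. Part ii gives enough independence for concentration, and part iii bounds the dependency degree. Together they yield the following lemma, proved in Appendix F.

**Lemma 4 (Anonymous derandomization).** *For every $m\ge1$ there is a symmetric function $z_m$, from $d$-separated vectors of $m-1$ bids to $[0,1/2]$, such that every $d$-separated vector $\mathbf s$ of $m$ bids satisfies*
$$
\sum_i z_m(\mathbf s_{-i})\,\mathbf 1\{s_i\le z_m(\mathbf s_{-i})\}\le1
$$
*and*
$$
\#\{i:s_i\le z_m(\mathbf s_{-i})\}\ge L(\mathbf s)-1-216\,h\sqrt{L(\mathbf s)\ln m}.
$$

### B. Definition and Properties of $\mathcal A_d$

To make the loss independent of $n$, we first discard the highest bidders. For $\theta\in\{1/3,1\}$, define
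$$
m_\theta(\mathbf t_{-i})=\max\{1\le m\le n-1:\sigma_m(\mathbf t_{-i})\le m^{-\theta}\},
\qquad
c_\theta(\mathbf t_{-i})=\sigma_{m_\theta(\mathbf t_{-i})}(\mathbf t_{-i}),
$$
$$
M_\theta(\mathbf t)=\max\{1\le m\le n-1:\sigma_{m+1}(\mathbf t)\le m^{-\theta}\}.
$$
The value $m=1$ always qualifies. The function $c_1$ is the supremum winning bid function of [1], and $c_{1/3}$ is a more generous version of it.

The mechanism $\mathcal A_d$ is the highest winning bid mechanism whose offer to user $i$ is computed as follows.

*Step i.* If $\mathbf t_{-i}$ is not $d$-separated, offer $0$.

*Step ii.* Otherwise, let $m=m_{1/3}(\mathbf t_{-i})$, and let $\mathbf y$ consist of the $m-1$ lowest bids in $\mathbf t_{-i}$. Offer $\min\{c_{1/3}(\mathbf t_{-i}),\,z_m(\mathbf y)\}$.

**Lemma 5.** *Suppose the bids in $\mathbf t$ are distinct.*

i. *Each of the $M_\theta(\mathbf t)$ lowest bidders has $m_\theta(\mathbf t_{-i})=M_\theta(\mathbf t)$ and $c_\theta(\mathbf t_{-i})=\sigma_{M_\theta(\mathbf t)+1}(\mathbf t)>t_i$. Every other user has $c_\theta(\mathbf t_{-i})<t_i$.*

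ii. *Let $M=M_{1/3}(\mathbf t)$, and let $\mathbf s$ consist of the $M$ lowest bids. Then $\lfloor M^{1/3}\rfloor\le\mathrm{OPT}(\mathbf t)$ and*
$$
L(\mathbf t)-\sqrt{L(\mathbf t)}-2\le L(\mathbf s)\le L(\mathbf t).
$$

**Lemma 6.** *The mechanism $\mathcal A_d$ is deterministic, anonymous and feasible on all of $[0,1]^n$.*

Appendices G and H prove these lemmas. Close bids cannot overload the access point, because at most two users fail to see a close pair among the other bids.

### C. Performance Analysis

#### 1) Worst Case Analysis

For $k\ge1$, put
$$
\Delta_h(k)=400\,h\sqrt{(k+1)\ln(k+1)} .
$$

**Theorem 3 (Main theorem).** *Let $n\ge2$, $d\in(0,1]$ and $h=\log^*(1+1/d)$. The mechanism $\mathcal A_d$ is deterministic, anonymous and feasible. For every $d$-separated $\mathbf t$, with $k=\mathrm{OPT}(\mathbf t)$,*
$$
|\mathcal A_d(\mathbf t)|\ \ge\ L(\mathbf t)-\Delta_h(k)\ \ge\ (1-1/e)\,k-\Delta_h(k).\tag{2}
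$$

Appendix I derives this from Lemmas 1 and 4–6. We have not optimized the constant, and (2) exceeds $k/2$ only for large $k$. The guarantee of [1] can be kept for small $k$, as Appendix J shows.

**Corollary 1.** *For every $d\in(0,1]$ there is a deterministic, anonymous and feasible mechanism that admits at least $\lfloor k/2\rfloor$ users on every $d$-separated vector with optimum $k$. On such vectors it also satisfies (2) whenever $k\ge k_1$, where $k_1$ is bounded by a polynomial in $h$.*

#### 2) Bayesian Analysis

**Theorem 4.** *If the bids have a joint density bounded by $K$, then (2) holds with probability at least $1-dn^2K$. In particular, any failure probability $\varepsilon\in(0,1)$ is achieved with $h=\log^*(1+n^2K/\varepsilon)$.*

See Appendix K. As in [1], the bids need not be independent. Table I compares the guarantees.

**Table I. Guarantees for indivisible admission, with $k=\mathrm{OPT}$**

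| Mechanism | Deterministic | Number admitted | Condition |
|---|---|---|---|
| $\bar{\mathcal A}^*$ of [1] | yes | $\lfloor k/2\rfloor$ | with high probability, bounded density |
| [3] | no | $(1-1/e-o(1))k$ | in expectation, small bids |
| [4] | no | $1-o(1)$ times the best uniform mechanism | in expectation, small bids |
| $\mathcal A_d$ | yes | $L-\Delta_h(k)$ | every $d$-separated vector |

## V. Conclusion

On $d$-separated bids, deterministic anonymous admission control attains the optimal ratio $1-1/e$ asymptotically when $h=\log^*(1+1/d)=o(\sqrt{k/\log k})$. It also follows the lottery benchmark with an error that is optimal up to a factor $O(h\sqrt{\log k})$. When $h$ is a large multiple of $k$, the best ratio falls back to $1/2$.

The range of $h$ between these two regimes remains open. We also do not know whether the factor $\sqrt{\log k}$ is needed, or whether functions with the properties in Lemma 4 can be evaluated in polynomial time.

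## Appendix

### A. Proof of Lemma 1

The constant $J=F(\mathbf t)$ is admissible, so $L\ge F$.

The piecewise linear interpolation of $j\mapsto\sigma_1+\dots+\sigma_j$ is convex and non-decreasing, and at each integer $j$ it is at most $j\sigma_j$. By Jensen's inequality, its value at $L$ is at most $1$. Hence $\lfloor L\rfloor\le\mathrm{OPT}$.

Let $W$ have density $1/(1-w)$ on $[0,1-1/e]$. The function
$$
\lambda\mapsto\lambda^{-1}\sum_i\mathbb E[W\mathbf 1\{W\ge\lambda t_i\}]
$$
is continuous on $(0,\infty)$, with limit $\infty$ at $0$ and limit $0$ at $\infty$. Choose $\lambda$ at which it equals $1$. Then $J=N_{\mathbf t}(W/\lambda)$ is admissible, and
$$
\mathbb EJ=\mathbb E[WJ]+\mathbb E[(1-W)J]
=\lambda+\sum_i(1-1/e-\lambda t_i)_+\ge(1-1/e)\,\mathrm{OPT}.
$$
The last step keeps only the $\mathrm{OPT}$ lowest bids, whose sum is at most $1$.

Raising bids only shrinks the set of admissible $J$. If each bid rises by at most $m^{-2}$, the previously optimal $J$ has load at most $1+1/m$. Replacing it by $0$ with probability $1/(m+1)$ restores admissibility and loses less than $1$. ∎

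### B. Proof of Theorem 1

*A bound for random bids.* Let $X_1,\dots,X_n$ be independent copies of a variable $X$ with $0\le X\le O(1/n)$. Suppose that $\lambda,\beta>0$ satisfy
$$
\Pr[X\le p]\,(1-\lambda p)\le\beta\qquad(0\le p\le1/\lambda).
$$
Put $t_i=n^{-5}(\lceil n^5X_i\rceil+\xi_i)$, where the $\xi_i$ are independent and uniform on $\{0,\dots,n^3-1\}$. Then $X_i\le t_i\le X_i+n^{-2}$. Two given bids coincide with probability at most $n^{-3}$. So $\mathbf t$ is $n^{-5}$-separated with probability at least $1-1/n$.

Let $v_1<\dots<v_b$ be the support of $t_i$, and fix $\mathbf t_{-i}$. Let $\alpha_j$ be the probability that $i$ is admitted when she bids $v_j$, and put $\alpha_{b+1}=0$. By (1), the $\alpha_j$ are non-increasing, and her expected rate at the bid $v_j$ is at least
$$
v_j\alpha_j+\sum_{l>j}(v_l-v_{l-1})\alpha_l=\sum_{l\ge j}v_l(\alpha_l-\alpha_{l+1}).
$$
Averaging over $t_i$ gives
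$$
\mathbb E[\mathbf 1\{i\text{ admitted}\}-\lambda x_i\mid\mathbf t_{-i}]
\le\sum_l(\alpha_l-\alpha_{l+1})\Pr[t_i\le v_l](1-\lambda v_l)\le\beta .
$$
Summing over $i$ and using CC, we obtain
$$
\mathbb E|\mathcal A(\mathbf t)|\le\lambda+n\beta.\tag{3}
$$

*Part i.* Take $\lambda=(1-2/e)n$ and $\beta=1/e$. Use the distribution of [3],
$$
\Pr[\lambda X\le w]=\frac1{e(1-w)}\qquad(0\le w\le1-1/e).
$$
Then $\mathbb EX=1/n$, and (3) gives $\mathbb E|\mathcal A(\mathbf t)|\le(1-1/e)n$.

The sum of the bids of the first $n-\lceil n^{2/3}\rceil$ users has mean at most $1-n^{-1/3}+1/n$ and variance $O(1/n)$. By Chebyshev's inequality, with probability $1-o(1)$ the vector is separated and has $\mathrm{OPT}\ge n-\lceil n^{2/3}\rceil$. Some vector in this event therefore has $|\mathcal A(\mathbf t)|\le(1-1/e+o(1))n$.

*Part ii.* Take $X$ uniform on $\{0,\frac3{2n},\frac2n\}$, with $\lambda=n/3$ and $\beta=1/3$. Then (3) gives $\mathbb E|\mathcal A(\mathbf t)|\le2n/3$.

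Let $N_0=n/3+U\sqrt n$ count the $X_i$ equal to $0$. Let $N_1=2n/3+V\sqrt n$ count those that are at most $\frac3{2n}$. The following lotteries are admissible for $\mathbf X=(X_1,\dots,X_n)$.

- Choose $N_0$ or $n$ with equal probability. The value is $2n/3+U\sqrt n/2$.
- If $V\ge0$, choose $N_1$ with probability $2n/(3N_1)$, and $N_0$ otherwise. The value is $2n/3+V\sqrt n\cdot N_0/N_1$.
- If $V<0$, choose $n$ with probability $(2n-3N_1)/(4n-3N_1)$, and $N_1$ otherwise. The value is $2n/3+V\sqrt n\cdot n/(4n-3N_1)$.

Both $N_0/N_1$ and $n/(4n-3N_1)$ tend to $1/2$ in probability. Hence
$$
Y:=\frac{L(\mathbf X)-2n/3}{\sqrt n}-\frac U2
$$
is non-negative, and is at least $(V-U)/2$ minus a term that tends to $0$ in probability. The variable $V-U$ is asymptotically normal with mean $0$ and variance $2/9$. So $\mathbb EY\ge c'$ for some $c'>0$ and all large $n$.

Since $\mathbb EU=0$, Lemma 1 gives
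$$
\mathbb E\big[L(\mathbf t)-|\mathcal A(\mathbf t)|\big]\ge c'\sqrt n-1.
$$
Non-separated vectors contribute at most $1$ to this expectation. Thus some separated vector has loss at least $c'\sqrt n-2$, and we take $c=c'/2$. ∎

### C. Proof of Theorem 2

By the Erdős–Rado bound [12], there is an integer $Q>m$, with $\log^*Q=O(m)$, that has the following property. Every coloring of the $m$-subsets of a $Q$-set with $m$ colors has an $(m+1)$-set whose $m$-subsets all receive the same color.

Let $\varepsilon=1/(2m(m+1))$ and $d=\varepsilon/Q$. The *low* bids are $d,2d,\dots,Qd$. The *high* bids are $b_j=1/(m+1)+jd$ for $1\le j\le m$, and $H$ is the set of high bids. For any set $X$ of $m$ low bids, $X\cup H$ is $d$-separated. Its sum is at most $m/(m+1)+2m\varepsilon=1$, so its optimum is $2m$.

Suppose that the mechanism admits a high bidder at $X\cup H$ for every such $X$. By anonymity, this does not depend on how the bids are assigned to users. Color $X$ by the index of an admitted high bid. There is then a set $Y$ of $m+1$ low bids whose $m$-subsets all have the same color $j$.

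Consider the $2m$ bids $Y\cup(H\setminus\{b_j\})$. A user who bids $y\in Y$ would be admitted if she bid $b_j$ instead. By (1), she receives a rate of at least $b_j>1/(m+1)$. There are $m+1$ such users, which violates CC.

Hence, for some $X$, no high bidder is admitted at $X\cup H$. ∎

### D. Proof of Lemma 2

The bound $P_i\le1/\lambda_-$ is immediate. Write $\lambda_i=\lambda(\mathbf r_{-i})$, $N=N_{\mathbf r}$, $C=C_{\mathbf r}$ and $L=L(\mathbf r)$. We abbreviate $\eta_\lambda$ to $\eta$. Note that $1/\lambda\le\eta^2$ and $\eta\lambda=\gamma\sqrt\lambda$.

*Monotonicity.* The exponent that defines $\rho_{\mathbf y,\lambda}$ equals
$$
\frac{\gamma}{\sqrt\lambda}N_{\mathbf y}(p)-\gamma\sqrt\lambda\,pN_{\mathbf y}(p).
$$
Both $N_{\mathbf y}(p)$ and $pN_{\mathbf y}(p)$ are non-decreasing. So for $\lambda'>\lambda$, the ratio $\rho_{\mathbf y,\lambda'}/\rho_{\mathbf y,\lambda}$ is non-increasing on $[0,1/\lambda]$, and it vanishes beyond $1/\lambda'$. The expectation of any non-decreasing function of the offer is therefore non-increasing in $\lambda$.

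*Stability.* Removing a bid lowers the exponent by an amount in $[0,\eta]$. Hence
$$
e^{-\eta}\le\frac{\rho_{\mathbf r_{-i},\lambda}(p)}{\rho_{\mathbf r,\lambda}(p)}\le e^{\eta}.\tag{4}
$$
Since $N-1\le N_{\mathbf r_{-i}}\le N$, and offers are at most $1/\lambda$, this implies
$$
e^{-\eta}C_{\mathbf r_{-i}}(\lambda)\le C(\lambda)\le e^{\eta}C_{\mathbf r_{-i}}(\lambda)+\eta^2.\tag{5}
$$
At each $\lambda=\lambda_i$ we conclude, using $\eta\le1/10$, that
$$
e^\eta C(\lambda)\le e^{2\eta}(1-4\eta)+e^\eta\eta^2\le e^{-2\eta}+2\eta^2\le1-\eta.\tag{6}
$$

*The load.* The function $p\mapsto p\mathbf 1\{r_i\le p\}$ is non-decreasing. So replacing every $\lambda_i$ by $\lambda_-$ can only increase the expected load. By (4), the load is then at most $e^{\eta}C(\lambda_-)$, with $\eta=\eta_{\lambda_-}$. The first inequality of the lemma now follows from (6).

*The number admitted.* By monotonicity, it suffices to prove the second inequality after replacing every $\lambda_i$ by $\lambda:=\max_i\lambda_i$. By (6), $C(\lambda)\le1$.

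If $\lambda>\lambda_0$, continuity gives $C_{\mathbf r_{-i}}(\lambda)=1-4\eta$ for a maximizing $i$. Then (5) gives $C(\lambda)\ge1-5\eta\ge1/2$. If $\lambda=\lambda_0$, then $10\eta=1$. In both cases,
$$
\lambda C(\lambda)\ge\lambda-10\gamma\sqrt\lambda.\tag{7}
$$

Let $G(p)=N(p)(1-\lambda p)$, and let $G^*=G(p^*)\ge0$ be its maximum on $[0,1/\lambda]$. Every $j$ satisfies $j(1-\lambda\sigma_j)\le G^*$. Taking expectations over an optimal $J$ gives
$$
L\le\lambda+G^*.\tag{8}
$$

Let $P\sim\rho_{\mathbf r,\lambda}$, and let $P_0$ be uniform on $[0,1/\lambda]$. The relative entropy of $P$ with respect to $P_0$ is non-negative, which means that
$$
\eta\,\mathbb EG(P)\ge\ln\mathbb E e^{\eta G(P_0)} .
$$
Suppose $G^*\ge1$. Then $1-\lambda p^*\ge1/m$, so the interval $[p^*,p^*+1/(\lambda m)]$ lies in $[0,1/\lambda]$. It contains $P_0$ with probability $1/m$, and $G\ge G^*-1$ on it. Consequently,
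$$
G^*-\mathbb EG(P)\le1+\frac{\ln m}{\eta}\le2\gamma\sqrt\lambda.\tag{9}
$$
This is trivially true if $G^*<1$. Combining (7)–(9),
$$
\mathbb EN(P)=\lambda C(\lambda)+\mathbb EG(P)\ge L-12\gamma\sqrt\lambda.\tag{10}
$$

It remains to account for the removal of each user's own bid. Let $\alpha_i=\Pr[r_i\le P]$, and let $\alpha_i'$ be the same probability under $\rho_{\mathbf r_{-i},\lambda}$. Applying (4) to this event and to its complement gives
$$
\alpha_i-\alpha_i'\le2\eta\min\{\alpha_i,1-\alpha_i\}.
$$
Order the users by bid, and put $j=\lfloor G^*\rfloor\le m$. The users with $r_i\le P$ form an initial segment, so
$$
\sum_i\min\{\alpha_i,1-\alpha_i\}\le\sum_{i\le j}(1-\alpha_i)+\sum_{i>j}\alpha_i=\mathbb E|N(P)-j|.
$$
Pointwise, $|N-j|\le(N-G)+(G^*-G)+1$. The last expectation is therefore at most $\lambda C(\lambda)+2\gamma\sqrt\lambda+1\le2\lambda$. Together with (10), this gives
$$
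\sum_i\alpha_i'\ge L-16\gamma\sqrt\lambda .
$$

If $\lambda\le2L$, the claim follows from $16\sqrt2<23$. This covers the case $\lambda>\lambda_0$: there $N(P)$ is admissible, so $L\ge\mathbb EN(P)\ge\lambda C(\lambda)\ge\lambda/2$. In the remaining case, $2L<\lambda=100\gamma^2$, and the claimed lower bound is negative. ∎

### E. Proof of Lemma 3

We use induction on $h$. A type determines the size of its set, and sets of equal size at most $2$ have equal types. If $h=0$, then $\ell=1$. If $\ell=2$, then $h\ge1$. All three claims follow for $\ell\le2$.

Now assume $\ell\ge3$ and $h\ge1$. The induction hypothesis applies to $S'\subseteq\{0,\dots,\mathrm{tw}(h-1)-1\}$.

For $a<b<c$, the number $b$ has a $1$ in position $\delta(a,b)$ and a $0$ in position $\delta(b,c)$. These positions therefore differ, and $\delta(a,c)$ is the larger of the two. So adjacent letters of $w=w(S)$ differ, and deleting $a_i$ deletes the letter at a single position $p(i)$. Here $p(1)=1$ and $p(\ell)=\ell-1$. For other $i$, $p(i)$ is whichever of $i-1$ and $i$ carries the smaller letter.

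*Part i.* The pattern $\pi(S)$ and the index $i$ determine $p(i)$ and the new pattern. They also determine whether the deleted letter occurs elsewhere in $w$. If it does, the letter set remains $S'$. Otherwise, $S'$ loses an element of known rank, and the resulting type is determined by induction.

*Part ii.* Let $I$ be a set of indices that give the same type, and let $\Pi=p(I)$. Each position $p$ has at most two preimages, namely $p$ and $p+1$. The common type determines the size of the remaining letter set. So either all letters $w_p$ with $p\in\Pi$ are repeated in $w$, or none is.

Suppose all are repeated. The shortened words then have the same pattern and the same letter set, so they are equal. If $p<p'$ both belonged to $\Pi$, comparing the two words at position $p$ would give $w_p=w_{p+1}$, which is impossible. Hence $|I|\le2\le h+1$.

Suppose none is repeated. The sets $S'\setminus\{w_p\}$, $p\in\Pi$, are then distinct and have the same type. By induction, $|\Pi|\le h$. It suffices to show that at most one position in $\Pi$ has two preimages.

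If $p<p'$ both had two, then $w_p<w_{p+1}$ and $w_{p'-1}>w_{p'}$. For $p\le j\le p'-2$, look at positions $j$ and $j+1$ of the two shortened words. One word has $(w_j,w_{j+1})$ there, and the other has $(w_{j+1},w_{j+2})$. Their patterns agree, so these pairs are ordered in the same way. It follows that $w_p<w_{p+1}<\dots<w_{p'}$, a contradiction. Thus $|I|\le h+1$.

*Part iii.* Write $\tau_0=(\pi_0,\tau_0')$. The pattern $\pi(S)$ arises from $\pi_0$ by inserting one letter. There are at most $m$ choices for its position. There are at most $2m$ choices for its relative value, since it either equals an old letter or lies in one of the gaps that the old letters define.

If it equals an old letter, then $\tau(S')=\tau_0'$. Otherwise, deleting an element of $S'$ gives the type $\tau_0'$, and by induction there are at most $(2m^2)^{h-1}$ choices for $\tau(S')$. The total is at most $(2m^2)^h$. ∎

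### F. Proof of Lemma 4

We use two standard results.

*Chernoff bounds* [14]. Let $Y$ be a sum of independent variables with values in $[0,b]$, and let $0<\varepsilon\le1$ and $\mu>0$.

- If $\mathbb EY\le\mu$, then $\Pr[Y\ge(1+\varepsilon)\mu]\le e^{-\varepsilon^2\mu/(3b)}$.
- If $\mathbb EY\ge\mu$, then $\Pr[Y\le(1-\varepsilon)\mu]\le e^{-\varepsilon^2\mu/(2b)}$.

*Lovász local lemma* [13]. Consider finitely many events determined by independent variables. Suppose each has probability at most $p$ and shares variables with at most $D$ events, itself included. If $epD\le1$, then with positive probability none of the events occurs.

For $m=1$, take $z_1=0$. This suffices because $L(\mathbf s)\le1$. Now let $m\ge2$, and use the random offers of Section III-C with $\gamma=9h\sqrt{\ln m}$.

*Signatures.* The *signature* of a $d$-separated vector $\mathbf s$ of $m$ or $m-1$ bids has two parts:

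- the type of the set $\{\lfloor s_j/d\rfloor\}$;
- the sorted list of the rounded bids $r_j=\lceil m^2s_j\rceil/m^2$.

The integers $\lfloor s_j/d\rfloor$ are distinct, are ordered like the bids, and lie in $\{0,\dots,\mathrm{tw}(h)-1\}$. There are finitely many signatures.

For each signature $v$ of $m-1$ bids, with rounded list $\mathbf y$, draw $Z_v\sim\rho_{\mathbf y}$ independently. On vectors with signature $v$, set
$$
z_m=\lfloor m^2Z_v\rfloor/m^2 .
$$
This function is symmetric, and its values are at most $1/\lambda_0<1/2$.

*Bad events.* Let $s_1<\dots<s_m$ be $d$-separated, and let $v_i$ be the signature of $\mathbf s_{-i}$. We have $s_i\le z_m(\mathbf s_{-i})$ if and only if $r_i\le Z_{v_i}$. So the number admitted equals $A$, and the load is at most $B$, where
$$
A=\sum_i\mathbf 1\{r_i\le Z_{v_i}\},\qquad B=\sum_iZ_{v_i}\mathbf 1\{r_i\le Z_{v_i}\}.
$$
By Lemma 3(i), the signature of $\mathbf s$ determines all the pairs $(r_i,v_i)$. We can therefore attach to each signature of $m$ bids the single bad event
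$$
B>1\quad\text{or}\quad A<L(\mathbf r)-24\gamma\sqrt{L(\mathbf r)} .
$$

*Their probability.* Group the terms of $A$ and $B$ according to $v_i$. Different groups are independent. By Lemma 3(ii), each group has at most $h+1\le2h$ terms. Since $Z_{v_i}\sim\rho_{\mathbf r_{-i}}$, Lemma 2 bounds $\mathbb EA$ and $\mathbb EB$.

For $B$, take $\varepsilon=\gamma/\sqrt{\lambda_-}$, $\mu=1-\varepsilon\ge0.9$ and $b=2h/\lambda_-$. As $(1+\varepsilon)\mu\le1$,
$$
\Pr[B>1]\le e^{-0.15\gamma^2/h}\le m^{-12h}.
$$

For $A$, put $\mu=L(\mathbf r)-23\gamma\sqrt{L(\mathbf r)}$. The threshold in the bad event is $\mu-\gamma\sqrt{L(\mathbf r)}$. If $\mu\le\gamma^2$, this threshold is not positive, and $A$ cannot fall below it. Otherwise, take $\varepsilon=\gamma/\sqrt\mu$ and $b=2h$. The threshold is at most $(1-\varepsilon)\mu$, so $A$ falls below it with probability at most $e^{-\gamma^2/(4h)}\le m^{-12h}$.

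Each bad event thus has probability at most $2m^{-12h}$.

*Their dependence.* Fix $v$, and consider a signature of $m$ bids whose bad event involves $Z_v$. By Lemma 3(iii), there are at most $(2m^2)^h$ choices for its type. Its rounded list is that of $v$ together with one of $m^2+1$ grid values. Each event involves at most $m$ variables, so we may take
$$
D=m(m^2+1)(2m^2)^h\le m^{3h+4}\le m^{7h}.
$$
Since $2e\,m^{-5h}\le2e/32<1$, some choice of the $Z_v$ avoids all bad events. Fix such a choice. Lemma 1 gives $L(\mathbf s)-1\le L(\mathbf r)\le L(\mathbf s)$, and both claims follow. ∎

### G. Proof of Lemma 5

*Part i.* Let user $i$ have the $j$-th lowest bid. Then $\sigma_m(\mathbf t_{-i})$ equals $\sigma_m(\mathbf t)$ for $m<j$, and equals $\sigma_{m+1}(\mathbf t)$ for $m\ge j$. If $j\le M_\theta(\mathbf t)$, the largest qualifying $m$ is therefore $M_\theta(\mathbf t)$. If $j>M_\theta(\mathbf t)$, no $m\ge j$ qualifies, so $c_\theta(\mathbf t_{-i})\le\sigma_{j-1}(\mathbf t)<t_i$.

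*Part ii.* The $M$ lowest bids are at most $M^{-1/3}$, so $\lfloor M^{1/3}\rfloor$ of them fit together. Every lottery for $\mathbf s$ is also one for $\mathbf t$, so $L(\mathbf s)\le L:=L(\mathbf t)$. For the lower bound, let $J$ be optimal for $\mathbf t$.

Suppose $M\ge L^{3/2}$. For each $j>M$, replace the mass $\Pr[J=j]$ at $j$ by the mass $(j/M)\Pr[J=j]$ at $M$. This preserves the value and does not increase the load. The total mass now lies between $1$ and $1+L/M$. Normalizing gives
$$
L(\mathbf s)\ge\frac{L}{1+L/M}\ge L-\frac{L^2}M\ge L-\sqrt L .
$$

Suppose instead that $M<L^{3/2}$. By the maximality of $M$, we have $\sigma_j>(M+1)^{-1/3}$ for $M+2\le j\le n$. Hence
$$
\mathbb E[J\mathbf 1\{J\ge M+2\}]\le(M+1)^{1/3}\le\sqrt L+1 .
$$
Replace $J$ by $0$ when $J\ge M+2$, and by $M$ when $J=M+1$. The result is admissible for $\mathbf s$ and loses at most $\sqrt L+2$. ∎

### H. Proof of Lemma 6

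All users face the same symmetric function of the other bids, so only CC needs to be checked.

Suppose that $\mathbf t$ is not $d$-separated, and choose two users whose bids differ by less than $d$. Every other user is offered $0$ in Step i. These two are offered at most $1/2$ each, so CC holds.

Suppose that $\mathbf t$ is $d$-separated, and let $M$ and $\mathbf s$ be as in Lemma 5(ii). By Lemma 5(i), all users outside the $M$ lowest are rejected. Each remaining user is offered
$$
\min\{\sigma_{M+1}(\mathbf t),\,z_M(\mathbf s_{-i})\}.
$$
She is therefore admitted exactly when $s_i\le z_M(\mathbf s_{-i})$, and her rate is at most $z_M(\mathbf s_{-i})$. Lemma 4 now gives CC. ∎

### I. Proof of Theorem 3

The first assertion is Lemma 6. Its proof also shows that, on a $d$-separated vector, $\mathcal A_d$ admits exactly the users counted in Lemma 4 for $\mathbf s$. With $L=L(\mathbf t)$, Lemmas 4 and 5 give
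$$
|\mathcal A_d(\mathbf t)|\ge L-\sqrt L-3-216\,h\sqrt{L\ln M}.
$$
We have $L<k+1$ by Lemma 1, and $M<(k+1)^3$ by Lemma 5. Since $k\ge1$,
$$
\sqrt L+3\le4\sqrt{(k+1)\ln(k+1)} .
$$
The first inequality in (2) follows from $216\sqrt3+4<400$ and $h\ge1$. The second follows from Lemma 1. ∎

### J. Proof of Corollary 1

Choose an integer $k_0=O(h^3)$ such that $(1-1/e)k-\Delta_h(k)\ge k/2$ for all $k\ge k_0$. Modify Step ii as follows: if $m_{1/3}(\mathbf t_{-i})<k_0^3$, offer $\min\{1/2,c_1(\mathbf t_{-i})\}$ instead.

The offer is still a symmetric function of the other bids, and it is at most $1/2$. So the mechanism is deterministic and anonymous and satisfies IR and IC. It satisfies CC on non-separated vectors, as in Appendix H.

Let $\mathbf t$ be $d$-separated. Write $M=M_{1/3}(\mathbf t)$ and $M_1=M_1(\mathbf t)$, and note that $M_1\le M$. By Lemma 5(i), users outside the $M$ lowest are rejected under either rule, and the $M$ lowest all use the same rule.

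Put $j=\lfloor k/2\rfloor$. If $k\ge2$, then $\sigma_1+\dots+\sigma_k\le1$ implies $\sigma_{j+1}\le1/j$ and $\sigma_j\le1/2$. In particular $M_1\ge j$, which also holds when $k=1$.

If $M<k_0^3$, only the $M_1$ lowest bidders can be admitted, at the common rate $\min\{1/2,\sigma_{M_1+1}\}\le1/M_1$. So CC holds, and the $j$ lowest bidders are admitted.

If $M\ge k_0^3$, the outcome is that of $\mathcal A_d$. Lemma 5(ii) gives $k\ge k_0$, so at least $k/2$ users are admitted. This case occurs whenever $k\ge k_1:=2k_0^3$, because $M\ge M_1\ge j$. ∎

### K. Proof of Theorem 4

For each pair $i\ne j$, the set $\{\mathbf t\in[0,1]^n:|t_i-t_j|<d\}$ has volume at most $2d$. The bids therefore fail to be $d$-separated with probability at most $\binom n2\,2dK\le dn^2K$. Outside this event, Theorem 3 applies. For the last assertion, take $d=\varepsilon/(n^2K)$, which is at most $1$ because $K\ge1$. ∎
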